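# A SHORT PROOF OF PUKELSHEIM'S MAIN THEOREM ON D-OPTIMAL DESIGNS FOR A LINEAR PARAMETER

Claude

*Autonomous unpublished manuscript*

*Abbreviated title:* D-OPTIMALITY FROM ONE INEQUALITY

*AMS subject classification:* Primary 62K05; Secondary 90C25.

*Key words and phrases:* D-optimality; G-optimality; singular information matrices; Equivalence Theorem of Kiefer & Wolfowitz.

## SUMMARY

Consider D-optimal designs for an $s$-dimensional linear parameter, where the regression function is bounded and measurable and some design has a nonsingular information matrix. All five parts of the Main Theorem of Pukelsheim (1978) are derived from one elementary trace inequality. The proof uses no duality theorem, and neither the derivative nor the convexity of the criterion.

(i) The inequality that proves sufficiency of the optimality condition also proves its necessity for nonsingular designs, once its two arguments change places.

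(ii) The infimum of the maximal variance of comparison is shown to be $s$, without the original hypothesis of a minimizing sequence with bounded inverses.

(iii) For nonsingular designs, D- and G-optimality are therefore equivalent without the side condition marked (?) in that report.

## 1. Introduction and Summary

Main Theorem 5.6 of Pukelsheim (1978) relates D-optimality for a parameter $C'b$ to the variances of comparison $d(x,\xi)$, and it yields the Equivalence Theorem 5.7 of that report. Its proof computes a dual program, applies a duality theorem of convex analysis, and studies the cases of equality and near-equality in a chain of inequalities. The other customary approach shows that the criterion is convex and differentiates it, with additional arguments for singular information matrices.

This note shows that the easy inequality of the subject, weak duality, is enough. It compares two matrices $A$ and $B$. With a candidate design in the place of $A$, it certifies optimality. With an optimal design in the place of $B$ and a nearby design in the place of $A$, it gives the converse.

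Section 2 contains the inequality and this reversal. Section 3 deduces the Main Theorem and the Equivalence Theorem. The only analysis needed is continuity of matrix inversion and the fact that a continuous function on a compact set has a minimum. Strong duality becomes a consequence and is recorded in the Appendix. Each of Sections 2 and 3 closes with a discussion of earlier work.

## 2. A Trace Inequality and Its Reversal

**Definitions and Notations 2.1.** Write $\mathrm{NND}(p)$ and $\mathrm{PD}(p)$ for the symmetric $p\times p$ matrices that are nonnegative-definite and positive-definite, respectively. Write $A^+$ for the Moore–Penrose inverse and $\langle A,B\rangle=\operatorname{trace}AB'$. Fix a $p\times s$ matrix $C$ of rank $s\ge1$, and put
$$G:=\{A\in \mathrm{NND}(p)\mid AA^+C=C\}.$$
For $A\in G$, the matrix $A^+$ is positive-definite on the range of $A$, which contains the range of $C$. Hence $K(A):=C'A^+C$ is positive-definite, and we may define
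$$\Psi(A):=\det K(A),\qquad N(A):=A^+C\,K(A)^{-1}C'A^+\in\mathrm{NND}(p).$$

**Remarks 2.2.** (a) Substitution and $A^+AA^+=A^+$ give
$$C'N(A)C=K(A),\qquad \langle N(A),A\rangle=s. \tag{2.1}$$

(b) On matrices in $G$ with a common range, $A^+$ is the ordinary inverse on that range and zero on its orthogonal complement. So $\Psi$ and $N$ are continuous on any such set, in particular on $\mathrm{PD}(p)$.

**Trace Inequality 2.3.** *For $B\in G$ and $N\in\mathrm{NND}(p)$,*
$$\langle N,B\rangle\ \ge\ \langle C'NC,\,K(B)^{-1}\rangle\ \ge\ s\left(\frac{\det C'NC}{\Psi(B)}\right)^{1/s}. \tag{2.2}$$
*In particular, for $A,B\in G$,*
$$\langle N(A),B\rangle\ \ge\ s\,\bigl(\Psi(A)/\Psi(B)\bigr)^{1/s}. \tag{2.3}$$

*Proof.* Let $K=K(B)$ and $R=B-CK^{-1}C'$. Multiplying out with $BB^+C=C$ gives $RB^+R=R$. Thus $R$ is nonnegative-definite and $\langle N,R\rangle\ge0$, which is the first inequality. The second is the arithmetic-geometric mean inequality for the eigenvalues of $K^{-1/2}C'NCK^{-1/2}$. For (2.3), take $N=N(A)$ and use (2.1). □

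**Reversal Lemma 2.4.** *Let $B\in G$ and $E\in\mathrm{NND}(p)$, with $\operatorname{range}E\subset\operatorname{range}B$. Put $A_t=(1-t)B+tE$. If $\Psi(A_t)\ge\Psi(B)$ for $0<t<1$, then $\langle N(B),E\rangle\le s$.*

*Proof.* For $0<t<1$ the matrix $A_t$ has the same range as $B$, so it lies in $G$. By (2.1) and (2.3),
$$s=(1-t)\langle N(A_t),B\rangle+t\langle N(A_t),E\rangle\ \ge\ (1-t)s+t\langle N(A_t),E\rangle .$$
Hence $\langle N(A_t),E\rangle\le s$. Let $t\to0$ and use Remark 2.2(b). □

Inequality (2.2) is the known weak duality bound; compare (5.15) in Pukelsheim (1978). For $C=I_p$, the form (2.3) appears in Burclová & Pázman (2015, Thm. 1). Testing an inequality at interior points of a segment and then passing to the endpoint is Minty's (1962) device from the theory of monotone operators.

## 3. D-Optimal Designs

**Definitions and Notations 3.1.** (a) Let $(\mathcal X,\mathcal B)$ be a measurable space with measurable one-point sets, and let $f:\mathcal X\to\mathbb R^p$ be bounded and measurable. Unlike Pukelsheim, we do not require $f(\mathcal X)$ to be closed. The set $\Xi$ of *designs* consists of all probability measures on $\mathcal X$. The *information matrix* of $\xi$ is
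$$M(\xi):=\int f(x)f(x)'\,d\xi .$$
The set $M(\Xi)$ is bounded and convex, and it contains each $f(x)f(x)'$.

(b) Call $\xi$ *nonsingular* if $M(\xi)\in\mathrm{PD}(p)$, and *feasible* if $M(\xi)\in G$. Let $\Xi(C)$ be the set of feasible designs; it contains the nonsingular ones. A feasible design is *optimal* if it attains
$$v:=\inf_{\xi\in\Xi(C)}\Psi(M(\xi)).$$

(c) For $\xi\in\Xi(C)$ and $A\in G$ put
$$d(x,\xi):=f(x)'N(M(\xi))f(x),\qquad \bar d(A):=\sup_{x\in\mathcal X}f(x)'N(A)f(x).$$
The $d(x,\xi)$ are the variances of comparison, in the form (5.25) of Pukelsheim (1978). Since $f$ is bounded, $\bar d$ is finite, and it is continuous on $\mathrm{PD}(p)$.

The five parts below are lettered as in the original theorem. There, (c) is stated only for finite supports, and (e) only under the following hypothesis:

> (?) Some sequence of nonsingular designs $\xi_i$ satisfies $\Psi(M(\xi_i))\to v$ and $\sup_i\|M(\xi_i)^{-1}\|<\infty$.

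Neither restriction is needed here.

**Main Theorem 3.2.** *In the setting of 3.1, suppose that a nonsingular design exists.*

*(a) A feasible design $\xi^*$ with $\sup_x d(x,\xi^*)=s$ is optimal. It satisfies $d(x,\xi^*)=s$ for $\xi^*$-almost all $x$, so the supremum is attained.*

*(b) Every nonsingular optimal design $\xi^*$ satisfies $\sup_x d(x,\xi^*)=s$.*

*(c) Every optimal design $\xi^*$ satisfies $d(x,\xi^*)=s$ for $\xi^*$-almost all $x$. In particular, if its support is finite, equality holds at each support point.*

*(d) There are nonsingular designs $\xi_1,\xi_2,\dots$ with $\Psi(M(\xi_i))\to v$.*

*(e) $\displaystyle\inf_{\xi\in\Xi(C)}\ \sup_{x\in\mathcal X}d(x,\xi)=s$.*

*Proof.* For $A\in G$ and any feasible $\xi$,
$$\langle N(A),M(\xi)\rangle=\int f(x)'N(A)f(x)\,d\xi\le\bar d(A).$$
Taking $A=M(\xi)$ and using (2.1), we get
$$s=\int d(x,\xi)\,d\xi\le \bar d(M(\xi)). \tag{3.1}$$
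Using (2.3) instead, and taking the infimum over $\xi$, we get
$$\Psi(A)\le\bigl(\bar d(A)/s\bigr)^s\,v. \tag{3.2}$$

(a) Optimality follows from (3.2) with $A=M(\xi^*)$. By (3.1), the nonnegative function $s-d(\cdot,\xi^*)$ has $\xi^*$-integral zero, so it vanishes almost everywhere.

(b), (c) Let $\xi^*$ be optimal and $B=M(\xi^*)$. For $E=f(x)f(x)'$ the segment from $B$ to $E$ lies in $M(\Xi)$, so Lemma 2.4 gives
$$d(x,\xi^*)\le s\qquad\text{whenever } f(x)\in\operatorname{range}B .$$
If $B$ is nonsingular this covers every $x$, and (3.1) gives (b). In general it covers $\xi^*$-almost every $x$, because $Q=I_p-BB^+$ satisfies $\int\|Qf(x)\|^2d\xi^*=\operatorname{trace}QBQ=0$. So (3.1) gives (c).

(d), (e) Fix a positive-definite $M_0\in M(\Xi)$ and $0<\varepsilon<1$. The set
$$\mathcal M_\varepsilon:=\varepsilon M_0+(1-\varepsilon)\operatorname{cl}M(\Xi)$$
is compact, convex and contained in $\mathrm{PD}(p)$. Let $B$ minimize $\Psi$ on it. For every $x$, Lemma 2.4 applies to $E=\varepsilon M_0+(1-\varepsilon)f(x)f(x)'\in\mathcal M_\varepsilon$ and gives
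$$(1-\varepsilon)\,f(x)'N(B)f(x)\le\langle N(B),E\rangle\le s .$$
Thus $\bar d(B)\le s/(1-\varepsilon)$.

The set $\varepsilon M_0+(1-\varepsilon)M(\Xi)$ consists of positive-definite information matrices and is dense in $\mathcal M_\varepsilon$. By continuity of $\bar d$, some nonsingular design $\xi$ therefore has $\bar d(M(\xi))\le s/(1-\varepsilon)+\varepsilon$. Letting $\varepsilon\to0$ and using (3.1), we obtain nonsingular designs $\xi_i$ with $\bar d(M(\xi_i))\to s$. Now (3.1) gives (e), and (3.2) gives (d). □

**Equivalence Theorem 3.3.** *In the setting of 3.1, let $\xi^*$ be a nonsingular design. The following are equivalent:*

1. *(D-optimality) $\xi^*$ is optimal.*
2. *(G-optimality) $\xi^*$ minimizes $\sup_x d(x,\xi)$ over $\Xi(C)$.*
3. *(Normality) $\sup_x d(x,\xi^*)=s$.*
4. *(Duality) Some $N\in\mathrm{NND}(p)$ satisfies $C'NC=K(M(\xi^*))$ and $f(x)'Nf(x)\le s$ for all $x$.*

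*Each of them implies (?). So the equivalence also holds with (?) appended to (2), as in the original statement.*

*Proof.* Parts (a) and (b) of Theorem 3.2 give (1) ⇔ (3), and part (e) gives (2) ⇔ (3).

For (3) ⇒ (4), take $N=N(M(\xi^*))$ and use (2.1).

For (4) ⇒ (1), let $\xi$ be feasible. Integration gives $\langle N,M(\xi)\rangle\le s$, so (2.2) yields $\Psi(M(\xi))\ge\det C'NC=\Psi(M(\xi^*))$.

Finally, under (1) the constant sequence $\xi_i=\xi^*$ satisfies (?). □

Condition (?) can fail, and nonsingularity cannot be dropped from Theorem 3.2(b).

**Counterexample 3.4.** Take $\mathcal X=\{1,2\}$, $f(1)=C=(1,0)'$ and $f(2)=(2,1)'$, so that $s=1$. Let $\xi_w$ put weight $w$ on the point $2$. The design $\xi_1$ is not feasible. For $0<w<1$,
$$M(\xi_w)^{-1}C=\frac{(1,-2)'}{1-w},\qquad \Psi(M(\xi_w))=\bar d(M(\xi_w))=\frac1{1-w}.$$
The singular design $\xi_0$ has $\Psi=1$ and $\bar d=4$, and it is the only optimal design. Every minimizing sequence has $w\to0$, so (?) fails. The infimum in (e) equals $1$, as the theorem asserts, but it is not attained.

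**Comments and Previous Work.** The equivalence for the full parameter is due to Kiefer & Wolfowitz (1960). Subsets of parameters were treated by Kiefer (1961), Karlin & Studden (1966) and Atwood (1969), and the last of these contains efficiency bounds of the type (3.2).

Proofs through duality are given by Sibson (1974) and Pukelsheim (1978, 1980). Pukelsheim & Titterington (1983) use subgradients and Lagrangian theory. The papers of 1980 and 1983 cover many criteria not considered here. Compared with the 1978 proof, ours retains only the weak duality bound, proved in full as 2.3. It dispenses with the computation of the dual program, the duality theorem and the verification of its hypotheses, the analysis of equality, the relative interiors in (d), and the matrix asymptotics in (e).

The shortest earlier route we know is the differential one of Whittle (1973) and Kiefer (1974). Harman (2027) gives a recent version for compound determinant criteria on finite design spaces. To obtain Theorem 3.2 along that route, one establishes three facts about the criterion:

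- convexity of $\log\Psi$ on $\mathrm{PD}(p)$, for sufficiency;
- the formula $\nabla\log\Psi(A)=-N(A)$, for necessity;
- a monotonicity or limit property at singular matrices, for the singular designs in (a) and for (d).

It is known that (2.2) can take over the proof of sufficiency. The simplification offered here is that it replaces all three facts. Necessity is the one displayed line of Lemma 2.4, and (d) comes from the same sequence as (e). For (b) alone the saving is modest, namely one matrix derivative. The main saving is that all five parts rest on a single inequality.

Mixing with a fixed nonsingular design is a standard regularization; see Fedorov & Hackl (1997). Atwood (1980) studies design sequences approaching singular optima and derives an equivalence theorem from them. We therefore claim no priority for the unrestricted forms of (c) and (e). The contribution is the proof, and specifically the use of Minty's device on (2.3), which we have not seen in the design literature.

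## Appendix

We derive strong duality for the minimal ellipsoid problem. Nothing above depends on it.

**Duality Theorem 3.5.** *In the setting of 3.1, suppose that a nonsingular design exists, and let*
$$\mathcal N:=\{N\in\mathrm{NND}(p)\mid f(x)'Nf(x)\le s\text{ for all }x\}.$$
*Then $\max_{N\in\mathcal N}\det C'NC=v$. Moreover, conditions (1) and (4) of Theorem 3.3 are equivalent for every feasible design $\xi^*$, singular or not.*

*Proof.* Every $N\in\mathcal N$ has $\langle N,M(\xi)\rangle\le s$ for all designs $\xi$. By (2.2), it follows that $\det C'NC\le v$. For a positive-definite $M_0\in M(\Xi)$, it also follows that $\lambda_{\min}(M_0)\operatorname{trace}N\le s$. So the closed set $\mathcal N$ is compact.

Let $A_i=M(\xi_i)$, with $\xi_i$ as in the proof of Theorem 3.2(d), (e). Then $N_i:=sN(A_i)/\bar d(A_i)$ lies in $\mathcal N$, and
$$\det C'N_iC=\bigl(s/\bar d(A_i)\bigr)^s\,\Psi(A_i)\to v .$$
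Hence some $N\in\mathcal N$ has $\det C'NC=v$.

Now let $\xi^*$ be optimal, $B=M(\xi^*)$ and $K=K(B)$. For this $N$, the left side of (2.2) is at most $s$ and the right side equals $s$. The eigenvalues of $K^{-1/2}C'NCK^{-1/2}$ thus have arithmetic and geometric mean $1$, so all of them equal $1$. This gives $C'NC=K$, which is (4). The proof of (4) ⇒ (1) in Theorem 3.3 did not use nonsingularity. □
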